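# Fines under Sabotage: Tight Bounds for Deterring Free-Riding in Two-Armed Collaborative Bandits with Shared Statistics

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-Armed Bandits, Mechanism Design, Byzantine Agents, Lower Bounds

## Summary

A principal can make $M$ bandit learners explore by fining those whose reports disagree with their peers. Fines that cost honest agents little rely on rare statistical events, and a few saboteurs can make those events much more likely. We determine, up to logarithms, how much honest agents must then lose. Our setting has two arms, a principal who shares the pooled statistics, non-negative fines, horizon $T\ge M$, and at most $f\le\sqrt M$ saboteurs.

## Contribution(s)

1. We prove a trade-off between regret and honest cost under sabotage. It holds whenever honesty is an equilibrium for every parameter value against the deviations of Assumption 1.
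   **Context:** The fines may be unbounded. Without the equilibrium requirement, $\sqrt M$ saboteurs do not change the optimal rate (Mitra et al., 2022).
2. For $M$ at least polylogarithmic in $T$, we match this trade-off. The optimal honest cost is $\tilde\Theta(f^{1/4}\sqrt{T/M})$, or $\tilde\Theta(f^{1/2}\sqrt{T/M})$ if all agents must play the same arms.
   **Context:** The protocol of Krishnamurthy et al. is of the second kind. Under it, one saboteur makes an honest agent's expected fine infinite.

## Abstract

Krishnamurthy, Agarwal, Subramanian and Nickel use fines to deter free-riding among $M$ bandit learners while keeping regret $\tilde O(\sqrt{T/M})$ in fixed dimension. We study whether honest agents can also be protected from $f\le\sqrt M$ saboteurs.

We consider one known arm, one Gaussian arm, and $T\ge M$. The principal shares the pooled statistics and levies non-negative, possibly unbounded fines. Honesty must be an equilibrium for every parameter value. A deviating agent may skip prescribed pulls without looking at reward values, and may send any shift-equivariant report.

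Let $R$ be the worst-case regret, and let $C$ be the worst-case regret plus fine of an honest agent under sabotage. We prove $R^3C=\tilde\Omega(fT^2/M^2)$. If all agents play the same arms, then $RC=\tilde\Omega(fT/M)$. Hence, under any such mechanism with optimal regret, $\sqrt M$ saboteurs can cancel an honest agent's gain from collaboration, up to logarithms. For $M$ at least polylogarithmic in $T$, we give a mechanism with an exact equilibrium that matches both bounds up to logarithms.

## 1 Introduction

When $M$ agents face the same bandit and pool their observations, each one's regret falls by a factor of $\sqrt M$ (Wang et al., 2019). Two kinds of participant threaten this gain. A *free-rider* lets the others explore, but responds to incentives. A *saboteur* sends arbitrary reports, whatever they cost it.

Each threat has a remedy. Robust aggregation preserves the $\sqrt M$ gain against up to $\sqrt M$ saboteurs (Mitra et al., 2022). Against free-riders, Krishnamurthy et al. propose MonPen, a fine that grows exponentially in the squared discrepancy between an agent's estimate and its peers' estimate.

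MonPen is tuned to the edge of integrability. If one peer adds a constant to its first report, an honest agent's discrepancy acquires a non-zero mean. That agent's expected fine is then infinite, by Claim 15 of their paper. One might hope that trimming outliers or using a gentler fine would solve the problem.

> **Research Question.** *If fines must deter free-riding, how well can honest agents be protected from a few saboteurs?*

### 1.1 Our contributions

All results concern the two-armed model of Section 2. In it, statistics are shared, fines are non-negative, and honesty must be an equilibrium for every parameter value against the deviations of Assumption 1. We assume $T\ge M$ and $1\le f\le\sqrt M$.

**A. No choice of fine gives full protection.** If a mechanism has regret $\tilde O(\sqrt{T/M})$, then $f$ saboteurs can raise some honest agent's expected cost to $\tilde\Omega(f\sqrt{T/M})$ (Theorem 1). This holds even if the principal learns the true parameter before setting the fines.

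**B. The optimal cost.** Accepting more regret reduces the damage. For $M$ at least polylogarithmic in $T$, the best achievable cost is $\tilde\Theta(f^{1/4}\sqrt{T/M})$ (Theorem 2 and Corollary 2). In effect, the population shrinks from $M$ to $M/\sqrt f$.

**C. Synchronized play is suboptimal.** Under the same conditions, if all agents must play the same arms, the effective population is $M/f$. A random committee of explorers does polynomially better.

### 1.2 Related Work

**Collaborative bandits.** The closest papers are those of Krishnamurthy et al. and Mitra et al. (2022). The latter obtain per-agent regret $\tilde O((f/M+1/\sqrt M)\sqrt{dT})$ for finitely many arms in dimension $d$, when all other agents are obedient. We know of no earlier lower bound for handling both threats together.

Table 1: Honest cost on two arms with $1\le f\le\sqrt M$ saboteurs.

| Work | Deters free-riding? | Regret plus fine |
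|---|---|---|
| Mitra et al. (2022) | No | $\tilde O(\sqrt{T/M})$ |
| Krishnamurthy et al. | Yes | $\infty$ |
| This paper, identical arms | Yes | $\tilde\Theta(f^{1/2}\sqrt{T/M})$ |
| This paper, any prescriptions | Yes | $\tilde\Theta(f^{1/4}\sqrt{T/M})$ |

**Strategic agents.** Jung et al. (2020) quantify the gains from free-riding, and Barnea et al. (2026) study collaboration among strategic bandit learners. Chen et al. (2023) deter data fabrication in mean estimation. Systems with both rational and Byzantine participants were studied by Aiyer et al. (2005) and Abraham et al. (2006).

**Borrowed ideas.** Large fines on rare events go back to Mirrlees (1999), and likelihood ratios are the standard measure of incentive cost (Holmström, 1979). Padding a sample with draws from a fitted model appears in Axelrod et al. (2020).

Our mechanism truncates the inverse-density weight of MonPen. It combines this weight with an agreement test from peer prediction (Dasgupta & Ghosh, 2013) and a pivot payment in the style of Clarke (1971). Its analysis uses Pitman's (1939) argument for equivariant rules. The main new ingredient is Lemma 3, which shows which rare events saboteurs can inflate.

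## 2 Setting & Preliminaries

**Bandit instance.** Each of $M$ agents chooses from $\{0,1\}$ at each of $T$ time-steps. Arm 0 has known mean 0. A play of arm 1, called a *pull*, returns an independent $\mathcal N(\theta,1)$ reward, where $\theta\in[-1,1]$ is unknown. This is a linear bandit with $d=1$. Agent $a$ has regret
$$R_a=T\max(\theta,0)-\theta\cdot(\text{number of pulls by }a).$$

**Notation.** Throughout, $T\ge M\ge4$, $f$ is an integer in $[1,\sqrt M]$, and $\Lambda=10\ln(MT)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and tildes also hide powers of $\Lambda$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\Phi$ for the standard normal distribution function. A *pooled mean* weights each report by the number of pulls prescribed for it.

### 2.1 Framework

**Algorithm 1** Framework

1. Using all past reports and private coins, the principal either goes to line 5 or starts an *epoch*. It fixes the epoch's length and prescribes each agent's arms in it.
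2. The agents play. Their actions and rewards are private.
3. All agents who were prescribed pulls in the epoch simultaneously report the mean reward of those pulls.
4. Each agent is told the other agents' total number of prescribed pulls and their pooled mean. Return to line 1.
5. The principal *closes*. It prescribes arms for the remaining steps and levies fines $P_a\ge0$, which may be any functions of the reports and its coins.

The *count* is the total number of pulls prescribed in completed epochs, and every agent knows it. A mechanism is *lock-step* if all agents always receive the same prescriptions.

For honest agents, these reports are equivalent to the least-squares reports of Krishnamurthy et al. (their Equation 6). Line 4 corresponds to their Equation 7. Their protocol is lock-step, and its fines become non-negative after adding a constant.

**Strategic agents.** An *honest* agent follows its prescriptions and reports truthfully. An agent's *schedule* consists of the epoch times, its own prescriptions and the counts so far.

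**Assumption 1 (Deviations).** *A strategic agent may deviate in two ways.*

1. *It may skip pulls prescribed in epochs and play arm 0 instead. This choice depends only on its schedule and private coins.*
2. *It may report any shift-equivariant function of its information. That is, for fixed schedule and coins, adding $c$ to all its rewards and all means it has been told adds $c$ to the report.*

Item 2 says that the agent has no outside knowledge of $\theta$. In particular, an agent who has seen no data must pull at least once before reporting. Appendix D compares this assumption with that of Krishnamurthy et al.

**Definition 2 (Deterring mechanism).** *A mechanism is* deterring *if, for every $\theta$, no agent can lower $\mathbb E[R_a+P_a]$ by such a deviation when all the others are honest.*

**Saboteurs.** A set of at most $f$ saboteurs is fixed before the principal tosses its coins. They may know $\theta$, observe everything, coordinate, and report anything.

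**Definition 3 (Regret and cost).** *The* regret *$R$ of a mechanism is the supremum of $\mathbb E[R_a]$ over $\theta$ and $a$ when everyone is honest. Its* cost *$C$ is the supremum of $\mathbb E[R_a+P_a]$ over $\theta$, the saboteurs, their behaviour, and non-saboteurs $a$, when all non-saboteurs are honest.*

Clearly $C\ge R$.

## 3 Our Mechanism and Algorithm

The parameters are a committee size $k\in[M^{3/4},M]$ and a power of two $m=2^{J-1}\le T/2$. For $1\le j\le J$, put
$$m_j=2^{j-1},\qquad w_j=22\sqrt{\frac{\Lambda}{km_j}},\qquad h=3\sqrt\Lambda,\qquad \gamma=\min\Big\{1,\frac{M}{fk}\Big\}.$$

### 3.1 Agent Protocol

**Algorithm 2** Prescribed play

1. The principal draws a uniformly random committee of $k$ agents and splits it at random into $\lceil k/2\rceil$ *voters* and $\lfloor k/2\rfloor$ *witnesses*. With probability $1/T$, it secretly declares the run an *audit*.
2. In epoch $j=1,\dots,J$, the members pull for $m_j$ steps and report. The other agents play arm 0. Let $Z_j$ be the median of the voters' reports.
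3. Outside an audit, the principal closes as soon as $|Z_j|>w_j$ or $j=J$. It prescribes arm 1 to everyone if $Z_j>w_j$, and arm 0 otherwise.
4. In an audit, it runs all $J$ epochs and closes with arm 0.

### 3.2 Principal Protocol

Only committee members are fined, and only in an audit. Fix a member $a$.

**Sign test.** For $2\le j\le J$, define three means:

- $X_j$ is the pooled mean of $a$'s reports through epoch $j$.
- $\mu_j$ is the pooled mean of the other members' reports before epoch $j$.
- $Y_j$ is the mean of their reports in epoch $j$.

When the others are honest, $D_j=Y_j-\mu_j$ has law $\mathcal N(0,v_j)$, where $v_j=\frac1{k-1}\big(\frac1{m_j}+\frac1{m_j-1}\big)$.

Let $G$ indicate that, in every epoch $i$, the other members' reports lie in an interval of length $h/\sqrt{m_i}$. Set
$$r_j=\frac{\gamma}{5h\sqrt{m_j}},\qquad \omega_j(x)=\frac{\mathbf 1\{|x|\le r_j\}}{2r_j\,\varphi_{v_j}(x)},\qquad W_j=\frac{1100\,w_j\sqrt{2m_j}}{r_j},$$
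$$P^j=W_j\,G\,\omega_j(D_j)\,\mathbf 1\{(X_j-\mu_j)D_j\le0\}.\tag{1}$$
Thus $a$ pays when its reports and its peers' new reports point in opposite directions from the shared estimate.

**Pivot term.** This term removes any gain from influencing the closing decision. Let $G'$ indicate that the witnesses' reports in epoch $J$ lie in an interval of length $h/\sqrt m$. Let $p'$ be the probability of this event for honest witnesses. Let $\hat\theta$ be the mean of those reports multiplied by $G'/p'$.

Let $U$ be the total number of pulls that a non-audit run would have prescribed to $a$, given the voters' reports. Let $\mathcal U$ be the set of values of $U$ as $a$'s reports vary and all other reports stay fixed. The pivot term and the total fine are
$$H=\hat\theta U-\min_{u\in\mathcal U}\hat\theta u\ \ge 0,\qquad P_a=(T-1)H+T\sum_{j=2}^JP^j.\tag{2}$$

## 4 Results and Discussion

**Theorem 1 (Lower bound).** *Let $T\ge M\ge4$ and $1\le f\le\sqrt M$. Every deterring mechanism in the framework of Algorithm 1 satisfies*
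$$R^3\,C\gtrsim\frac{fT^2}{M^2\Lambda^7}.$$
*If it is lock-step, it also satisfies*
$$R\,C\gtrsim\frac{fT}{M\Lambda^4}.$$
*Both bounds hold even if the fines may depend on $\theta$.*

**Corollary 1.** *Under the assumptions of Theorem 1, $R=\tilde O(\sqrt{T/M})$ implies $C=\tilde\Omega(f\sqrt{T/M})$. For $f=\lfloor\sqrt M\rfloor$ this is $\tilde\Omega(\sqrt T)$, the order of the regret of playing alone.*

Theorem 1 extends in two ways. If fines are only bounded below by $-S$, adding $S$ to them gives the same bounds with $C+S$ in place of $C$.

The bounds also apply in dimension $d$, with actions $\{0,e_1,\dots,e_d\}$, parameter $\theta e_1$, and one reported mean per arm. The other arms then return pure noise, which can be treated as part of the principal's coins.

**Theorem 2 (Matching mechanism).** *Let $T\ge M\ge c_0\Lambda^2$, where $c_0$ is a large absolute constant, and let $1\le f\le\sqrt M$. The mechanism of Section 3 is deterring. With $\rho=T/\sqrt{km}$, it satisfies*
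$$R\lesssim\sqrt\Lambda\,\rho,\qquad C\lesssim\Lambda^2\Big(\rho+\frac{fk^{3/2}m^{1/2}}{M^2}\Big).$$

For $m\asymp T$, the last term is of order $fT^2/(M^2\rho^3)$. For $k=M$, the mechanism is lock-step and the last term equals $fT/(M\rho)$. These are the two curves of Theorem 1.

Taking $k=\lceil M/\sqrt f\rceil$ in the first case and $m\asymp T/f$ in the second, and using $C\ge R$ in Theorem 1, gives the optimal costs.

**Corollary 2 (Optimal cost).** *Under the assumptions of Theorem 2, the least cost of a deterring mechanism is $\tilde\Theta(f^{1/4}\sqrt{T/M})$. Among lock-step deterring mechanisms it is $\tilde\Theta(f^{1/2}\sqrt{T/M})$.*

Neither threat causes this loss alone. For $f=1$ the cost is $\tilde O(\sqrt{T/M})$. If deterrence is dropped, Algorithm 2 with $k=M$, $m\asymp T$ and no fines has cost $\tilde O(\sqrt{T/M})$ for all $f\le\sqrt M$, by Lemma 6.

### 4.1 Proof sketches

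These sketches ignore logarithms. Full proofs are in Appendices B and C.

**Proof sketch of Theorem 1.** A free-rider replaces $B$ rewards by the shared estimate plus noise. If that estimate has error $\Delta$, the forgery has likelihood ratio about $1+\sqrt B|\Delta|$. Cheap deterrence therefore needs fines on events where $|\Delta|$ is large.

Suppose the estimate rests on $\nu$ pulls, at most $A$ per agent. Saboteurs can greatly inflate every event on which $|\Delta|$ exceeds $\delta\approx M\sqrt A/(f\nu)$, whatever outlier checks the principal applies. Such events can then carry almost no fine. So the gain from skipping is at most about $\delta\sqrt B\,C$. Finally, low regret forces a stage in which this gain is large. □

**Proof sketch of Theorem 2.** Truthful reporting minimizes the expected sign-test fine, and each skipped pull raises it by at least the regret saved. The weight $\omega_j$ is cut off at the radius beyond which saboteurs could inflate it. A random committee contains only $fk/M$ saboteurs on average, and a given agent is exposed to fines with probability $k/M$. □

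## 5 Conclusion

In our model, non-negative fines cannot deliver the full collaborative rate while protecting honest agents from polynomially many saboteurs. The loss is $f^{1/4}$ in general and $f^{1/2}$ under synchronized play, up to logarithms. The optimal dependence on the dimension and the range $f>\sqrt M$ remain open.

## References

I. Abraham, D. Dolev, R. Gonen, and J. Halpern. Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.

A. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin, and C. Porth. BAR fault tolerance for cooperative services. *SOSP*, 2005.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

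Y. Chen, X. Zhu, and K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.

E. Clarke. Multipart pricing of public goods. *Public Choice*, 1971.

A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*, 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

B. Holmström. Moral hazard and observability. *Bell Journal of Economics*, 1979.

C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

R. Krishnamurthy, A. Agarwal, L. Subramanian, and M. Nickel. Collaborative learning under strategic behavior: Mechanisms for eliciting feedback in principal-agent bandit games.

J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 1999.

A. Mitra, A. Adibi, G. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. *NeurIPS*, 2022.

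E. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 1939.

Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. arXiv:1904.06309, 2019.

# Supplementary Materials

## A Technical Lemmas

**Lemma 1 (Hoeffding, 1963).** *The mean of $u$ draws from $[0,1]$, taken independently or without replacement from a finite population, exceeds its expectation by $x>0$ with probability at most $e^{-2ux^2}$. The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement.*

**Lemma 2 (Gaussian maximal inequality).** *The first $A$ partial sums of independent $\mathcal N(0,1)$ variables all lie in $[-\tau,\tau]$, except with probability at most $2e^{-\tau^2/(2A)}$.*

## B Proof of Theorem 1

Assume $C<\infty$.

**The reward table.** Let $y_{b,i}$ be the reward that agent $b$ claims for its $i$-th prescribed pull. Reports are averages of consecutive entries of a row, so the table and the principal's coins determine all prescriptions and fines. In the honest run, the entries are independent $\mathcal N(\theta,1)$ variables. We write $\mathbb E$ for expectation in that run.

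Fix $\theta\in[-1,0)$ and an agent $a$. Let $\Psi\ge0$ be $|\theta|$ times the number of pulls prescribed to $a$, plus $a$'s fine. If some randomly chosen saboteurs give the table density $g$ relative to the honest run, then
$$\mathbb E[\Psi g]\le C.\tag{3}$$

Fix integers $1\le\nu\le MT$ and $A\ge1$. An epoch is *early* if it starts with count below $\nu$. The *trigger* is the moment when the count first becomes at least $\nu$. Let $N_b$ be $b$'s number of pulls in early epochs, and put
$$S_b=\sum_{i\le N_b}(y_{b,i}-\theta),\qquad n=\sum_{b\ne a}N_b,\qquad \Delta=\frac1n\sum_{b\ne a}S_b.$$
At the trigger, $a$ is told the mean $\mu=\theta+\Delta$.

Let $\mathcal E$ be an event that $a$ can recognize from its schedule at the trigger. We require that on $\mathcal E$ the trigger occurs, all $N_b\le A$, and $n\ge\nu/2$. Define
$$\delta=\frac{70\,\Lambda^{3/2}M\sqrt A}{f\nu}.\tag{4}$$

### B.1 Events that saboteurs can inflate

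**Lemma 3 (Framing).**
$$\mathbb E\Big[\Psi\,\mathbf 1\{\mathcal E,\ |\Delta|\ge\delta\}\exp\Big(\frac{f\nu\Delta^2}{16M}\Big)\Big]\le\frac{C}{(MT)^4}.$$

*Proof.* We apply (3) to three attacks. Let $F$ be a uniformly random set of $f$ agents other than $a$, and put $q=f/(M-1)$.

**Attack 1: a common bias.** Draw $\beta\sim\mathcal N(0,1/q)$. The agents in $F$ add $\beta$ to their rewards in early epochs. On $\mathcal E$, Jensen's inequality over $F$ gives
$$g=\mathbb E_{\beta,F}\exp\sum_{b\in F}\Big(\beta S_b-\frac{\beta^2N_b}2\Big)\ge\mathbb E_\beta\, e^{qn(\beta\Delta-\beta^2/2)}=\frac1{\sqrt{1+n}}\exp\frac{qn^2\Delta^2}{2(1+n)}.$$
Since $\max(1,\nu/2)\le n<MT$ on $\mathcal E$, we obtain
$$\mathbb E\big[\Psi\,\mathbf 1_{\mathcal E}\,e^{f\nu\Delta^2/(8M)}\big]\le\sqrt{MT}\,C.\tag{5}$$

**Attack 2: one unusual row.** Put $\tau=\sqrt{2A\Lambda}$. Call row $b$ *bad* if one of the first $A$ partial sums of $y_{b,i}-\theta$ leaves $[-\tau,\tau]$. A single saboteur $b\ne a$ can draw its row conditioned on being bad. By (3) and Lemma 2,
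$$\mathbb E[\Psi\,\mathbf 1\{\text{row }b\text{ is bad}\}]\le2e^{-\Lambda}C.\tag{6}$$

**Attack 3: a bounded tilt.** Fix a sign $\sigma$. For each row $b$, set $L_{b,0}=1$. If $|L_{b,i-1}-1|\le1/6$, set
$$L_{b,i}=L_{b,i-1}+\frac{\sigma\,\mathrm{clip}(y_{b,i}-\theta)}{6\tau},$$
where clip projects onto $[-2\tau,2\tau]$. Otherwise set $L_{b,i}=L_{b,i-1}$.

In the honest run, this is a martingale with values in $[1/2,3/2]$. So, during early epochs, each $b\in F$ can draw entry $i$ with density $L_{b,i}/L_{b,i-1}$ relative to $\mathcal N(\theta,1)$. The table then has density
$$g_\sigma=\mathbb E_F\prod_{b\in F}L_{b,N_b}.$$

Suppose that $\mathcal E$ holds, that $\sigma\Delta\ge\delta$, and that no row $b\neq a$ is bad. Then $L_{b,N_b}=1+\sigma S_b/(6\tau)$ for all $b\ne a$. The average $\bar L$ of these $M-1$ numbers satisfies
$$\frac32\ge\bar L\ge1+\frac{\nu\delta}{12\tau M}\ge1+\frac{4\Lambda}f.$$

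Draw the members of $F$ one at a time. Whatever has been drawn so far, the remaining numbers have average at least
$$\bar L-\frac f{M-f}\ge\bar L-\frac2f\ge1+\frac{2\Lambda}f\ge e^{\Lambda/f}.$$
Here we used $f\le\sqrt M$, and $\Lambda/f\le1/8$ from the previous display. Hence $g_\sigma\ge e^\Lambda$ on this event.

Apply (3) for both signs, and add (6) over the $M-1$ rows. This gives
$$\mathbb E[\Psi\,\mathbf 1\{\mathcal E,|\Delta|\ge\delta\}]\le2Me^{-\Lambda}C\le(MT)^{-9}C.\tag{7}$$
The lemma follows from (5), (7) and the Cauchy–Schwarz inequality. □

### B.2 The gain that fines can deter

A *block* consists of $B$ consecutive entries of row $a$ after the trigger. Its start is chosen from $a$'s schedule, and no block is chosen outside $\mathcal E$. Let $K_a$ be the number of the block's pulls that are prescribed in epochs, with $K_a=0$ if there is no block.

**Lemma 4 (Forging).** *Suppose that $B\le4A$, or that the block always lies within one epoch. If the mechanism is deterring, then*
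$$|\theta|\,\mathbb E[K_a]\le3\delta\sqrt B\,C.$$

*Proof.* The left side is at most $R\le C$, so we may assume $\delta\sqrt B\le1/2$. Put
$$s=\min\{B,\lfloor2\sqrt{AB}\rfloor\},\qquad \eta=s\delta/\sqrt B.$$
Since $\sqrt B\le s\le\min\{B,2\sqrt{AB}\}$, equation (4) gives
$$\frac1{MT}\le\delta\le\eta\le\frac12,\qquad \frac{\eta}{2\delta^2}\le\frac{\sqrt A}\delta\le\frac{f\nu}{16M}.\tag{8}$$

Agent $a$ deviates on the block as follows, and is honest elsewhere. Write $\mathbf e$ for the all-ones vector in $\mathbb R^B$.

- If $s=B$, it skips the whole block. It claims the rewards $\mu\mathbf e+\xi$, where $\xi\sim\mathcal N(0,I-\frac\eta B\mathbf e\mathbf e^\top)$ is drawn in advance.
- If $s<B$, then $B>4A$, so the block lies in one epoch and only its sum matters. The agent skips $s$ pulls. It claims the sum of the $B-s$ real rewards, plus $s\mu$, plus independent $\mathcal N(0,s-\eta B)$ noise. This variance equals $s(1-\delta\sqrt B)>0$.

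Both deviations satisfy Assumption 1. In both cases, the reports are those of a table whose block has conditional law
$$\mathcal N\Big(\big(\theta+\tfrac{s\Delta}B\big)\mathbf e,\ I-\tfrac\eta B\mathbf e\mathbf e^\top\Big).$$

This differs from the honest law only along $\mathbf e$. There, the standardized block sum has law $\mathcal N(\eta\Delta/\delta,1-\eta)$ instead of $\mathcal N(0,1)$. Maximizing the ratio of these two densities shows that the table's density $\ell$ satisfies
$$\ell\le(1-\eta)^{-1/2}\exp\frac{\eta\Delta^2}{2\delta^2}\quad\text{on }\mathcal E,\qquad \ell=1\quad\text{off }\mathcal E.$$
If $|\Delta|<\delta$, this bound is at most $1+2\eta$. Otherwise it is at most $\sqrt2\,e^{f\nu\Delta^2/(16M)}$, by (8).

The deviator saves regret $\Gamma=|\theta|(s/B)K_a$, and $0\le\Gamma\le\Psi$. Deterrence says $\mathbb E[\Psi]\le\mathbb E[\ell(\Psi-\Gamma)]$. Using Lemma 3,
$$\mathbb E[\Gamma]\le\mathbb E[(\ell-1)(\Psi-\Gamma)]\le\mathbb E[(\ell-1)^+\Psi]\le\big(2\eta+\sqrt2(MT)^{-4}\big)C\le3\eta C.$$
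Multiplying by $B/s$ proves the lemma. □

### B.3 Finding a stage with a large gain

Write $\mathbb P_\theta$ for the law of the honest run. Call an event *$\nu$-determined* if it depends only on prescriptions issued while the count is below $\nu$. Such an event is a function of the principal's coins and the first $\nu$ rewards drawn, padded with independent draws if necessary. Cauchy–Schwarz therefore gives
$$\mathbb P_0(E)^2\le e^{\nu\theta^2}\,\mathbb P_\theta(E)\tag{9}$$
for every $\nu$-determined event $E$.

Let $t_\nu$ be the time at which the count first becomes at least $\nu$, with $t_\nu=T$ if it never does.

**Lemma 5.** *For integers $\nu\ge1$ and all $t>0$, we have $\mathbb P_0(t_\nu\ge t)\le5\,(R\sqrt\nu/t)^{1/2}$.*

*Proof.* Fix an agent. If $t_\nu\ge t$, one of the two arms is prescribed to it at least $t/2$ times by time $t_\nu$. Each of these two events is $\nu$-determined.

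Choose $\theta=\pm\nu^{-1/2}$ so that the arm in question is suboptimal. By Markov's inequality, the event has $\mathbb P_\theta$-probability at most $2R\sqrt\nu/t$. Apply (9) and add the two bounds, using $2\sqrt{2e}<5$. □

*Proof of Theorem 1.* Considering the first step at $\theta=\pm1$ shows that $R\ge1/2$. If $R>T/100$, both claims follow from $C\ge R$. Otherwise put
$$\nu^*=\lfloor(T/(100R))^2\rfloor\gtrsim T^2/R^2.$$
By Lemma 5, the count reaches $\nu^*$ with $\mathbb P_0$-probability at least $1/2$. In particular, $\nu^*\le MT$.

Group the epochs by their starting count. Class 0 has starting count 0. For each power of two $\nu<\nu^*$, class $\nu$ has starting count in $[\nu,2\nu)$. Let $Q_\nu$ be the total number of pulls prescribed in class $\nu$.

There are at most $\Lambda$ classes. If the count reaches $\nu^*$, they contain at least $\nu^*$ pulls together. So some class satisfies
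$$\mathbb P_0(Q_\nu\ge\nu^*/\Lambda)\ge1/(2\Lambda).$$

If this is class 0, the event depends only on the principal's coins. Taking $\theta=-1$ gives $MR\ge\nu^*/(2\Lambda^2)$, so $R^3\gtrsim T^2/(M\Lambda^2)$. Since $T\ge M$, this implies $R^2\gtrsim TM^{-1/3}\Lambda^{-4/3}$. Both claims then follow from $C\ge R$ and $f\le\sqrt M$.

So assume $\nu\ge1$, and set
$$t=\lceil400\Lambda^2R\sqrt{2\nu}\rceil,\qquad \theta=-(2\nu)^{-1/2},\qquad E=\{Q_\nu\ge\nu^*/\Lambda,\ t_{2\nu}<t\}.$$
Lemma 5 gives $\mathbb P_0(E)\ge1/(4\Lambda)$. Since $E$ is $2\nu$-determined, (9) gives
$$\mathbb P_\theta(E)\ge1/(44\Lambda^2).\tag{10}$$

**General mechanisms.** By (10), the total regret satisfies $MR\ge|\theta|\nu^*/(44\Lambda^3)$. If $\nu<2t$, then $\sqrt\nu\lesssim\Lambda^2R$. Together these give $R^4\gtrsim T^2/(M\Lambda^5)$, which implies the first claim.

Suppose instead that $\nu\ge2t$. Take $A=B=t$, and let $\mathcal E$ be the event that the trigger occurs by time $t$. On $\mathcal E$, all $N_b\le A$ and $n\ge\nu-t\ge\nu/2$, as required.

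Each agent's block is its next $B$ entries after the trigger. On $E$, the event $\mathcal E$ holds and the blocks contain all pulls of class $\nu$. Summing Lemma 4 over the agents gives
$$\frac{\nu^*}{44\Lambda^3\sqrt{2\nu}}\le3M\delta\sqrt t\,C\lesssim\frac{\Lambda^{7/2}M^2RC}{f\sqrt\nu}.$$
Hence $f\nu^*\lesssim\Lambda^{13/2}M^2RC$, which proves the first claim.

**Lock-step mechanisms.** Counts are now multiples of $M$. Class $\nu$ occurs with positive probability, so $2\nu>M$. Take $A=\lceil2\nu/M\rceil\le4\nu/M$.

Let $\mathcal E$ be the event that the trigger occurs with count below $2\nu$. On $\mathcal E$, all $N_b\le A$ and $n\ge\nu/2$. Put $x=\nu^*/(M\Lambda)$ and $B=\lceil x/2\rceil$. On $E$, the event $\mathcal E$ holds and each agent has at least $x$ pulls in class $\nu$.

- If $B\le4A$, let the block be the next $B$ entries after the trigger.
- If $B>4A$, let it be the first $B$ pulls of the first epoch after the trigger that prescribes at least $B$ pulls per agent. Such an epoch exists on $E$, because the class-$\nu$ epochs before the last one together contain fewer than $A<x/2$ pulls per agent.

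In both cases $K_a=B$ on $E$. Lemma 4 and (10) give
$$\frac{\sqrt B}{\Lambda^2\sqrt\nu}\lesssim\delta C\lesssim\frac{\Lambda^{3/2}\sqrt M\,C}{f\sqrt\nu}.$$
Since $\sqrt B\gtrsim T/(R\sqrt{M\Lambda})$, we obtain $RC\gtrsim fT/(M\Lambda^4)$.

The fines entered only through $\Psi$, at a fixed $\theta$. They may therefore depend on $\theta$. □

## C Proof of Theorem 2

For large $c_0$, we have $k\ge\max(10\sqrt M,1000\Lambda)$. When the reports concerned are honest, a union bound shows that $G$ and $G'$ each equal 1 with probability at least $1/2$.

Fix an agent $a$. Couple the audit and non-audit runs by using the same roles, rewards and agents' coins.

### C.1 Regret

**Lemma 6.** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold, whatever $a$ and the saboteurs report.*

1. *A non-audit run reaches epoch $j\ge2$ only if $|\theta|\le3w_j$.*
2. *Following the prescriptions of a non-audit run gives regret at most $5w_JT$.*

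*Without saboteurs, the probability bound also holds conditionally on the roles.*

*Proof.* Let $u=\lceil k/2\rceil$ and $z=\sqrt{\Lambda/u}\le1/15$. By Lemma 1, except with probability $e^{-2\Lambda}$, the saboteurs and $a$ form at most a fraction $f/M+z+1/u\le3z$ of the voters.

Consider the reports that all voters would send in epoch $j$ if they were honest. Each exceeds $\theta+15z/\sqrt{m_j}$ with probability $1-\Phi(15z)\le1/2-5z$. Except with probability $e^{-2\Lambda}$, at most a fraction $1/2-4z$ of them do so. The same holds on the other side of $\theta$.

Let $\mathcal G$ be the event that all these bounds hold. It fails with probability at most $(2J+1)e^{-2\Lambda}\le1/T$. On $\mathcal G$, we have $|Z_j-\theta|\le w_j$ for every $j$.

Reaching epoch $j\ge2$ then requires $|\theta|\le2w_{j-1}\le3w_j$, which proves item 1.

If the last epoch is $j$, the epochs cost at most $\max(1,6w_jm_j)\le3w_JT$. The closing arm is suboptimal only if $j=J$ and $0<\theta\le2w_J$. This adds at most $2w_JT$, which proves item 2. □

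Audits and the failure of $\mathcal G$ each add at most 1 to the expected regret. So an honest agent's expected regret is $O(\sqrt\Lambda\rho)$, with or without saboteurs.

### C.2 Equilibrium

Suppose all other agents are honest. Non-members have no deviations, so let $a$ be a member. Condition on the roles and on $a$'s coins.

The schedule is fixed for as long as the run continues. Hence the numbers $s_j$ of pulls that $a$ would skip in epoch $j$ are constants. Also $s_1=0$, because $m_1=1$ and an equivariant report needs some data. Until it closes, the non-audit run coincides with the audit run. Expectations of $P^j$ and $H$ refer to the audit run.

**Lemma 7.** *For $j\ge2$, $\mathbb E[P^j]$ exceeds its value under honesty by at least $4w_js_j$.*

*Proof.* Let $N=2m_j-1$, and let $\kappa\in[1,N-s_j]$ be $a$'s true number of pulls through epoch $j$. The means $\mu_j$ and $Y_j$ rest on $n_0=(k-1)(m_j-1)$ and $n_1=(k-1)m_j$ pulls respectively. Let $x$ be the mean of $a$'s true rewards minus $\mu_j$.

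The indicator $G$ depends only on within-epoch differences among the others' reports. It is therefore independent of their epoch means and of $a$'s rewards, and it contributes a fixed factor $\mathbb E[G]\ge1/2$.

**The best report.** When it reports in epoch $j$, the agent has seen its own rewards and the others' earlier epoch means. These are independent Gaussians with mean $\theta$. Their precision-weighted mean $\tilde\theta$ is independent of the vector $V$ of their differences from $\tilde\theta$.

The quantity $x$ is a function of $V$. By equivariance, so is $X_j-\mu_j$. Moreover,
$$D_j=(Y_j-\tilde\theta)+\frac{\kappa x}{\kappa+n_0}.$$
Given $V$, the variable $D_j$ is thus Gaussian, and its mean has the sign of $x$. Since $\omega_j$ is even and non-negative, the conditional expectation of (1) is smallest when $X_j-\mu_j$ has the sign of $x$. An honest agent has $X_j-\mu_j=x$.

**The value of a pull.** Put
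$$\alpha=\frac{n_1}{n_0+n_1}\ge\frac12,\qquad \kappa'=\Big(\frac1\kappa+\frac1{n_0+n_1}\Big)^{-1}\in[\kappa/2,\kappa].$$
Given $D_j$, the variable $x$ has law $\mathcal N(\alpha D_j,1/\kappa')$. The weight $\omega_j$ cancels the density of $D_j$, so
$$\mathbb E[P^j]\ge W_j\,\mathbb E[G]\,\psi(\kappa),\qquad \psi(\kappa)=\frac1{r_j}\int_0^{r_j}\Phi\big(-\alpha y\sqrt{\kappa'}\big)\,dy.$$
Honesty gives equality with $\kappa=N$.

We have $r_j\sqrt N\le1$ and $d\kappa'/d\kappa=(\kappa'/\kappa)^2\ge1/4$. So, for real $\kappa\in[1,N]$,
$$-\psi'(\kappa)\ge\varphi_1(1)\cdot\frac12\cdot\frac{r_j}2\cdot\frac1{2\sqrt N}\cdot\frac14\ge\frac{r_j}{133\sqrt N}.$$
The excess over honesty is therefore at least $W_jr_js_j/(266\sqrt N)\ge4w_js_j$. □

The estimate $\hat\theta$ is unbiased, because $G'$ is independent of the witnesses' mean. It is also independent of $U$, because no voter's report depends on the witnesses' rewards in epoch $J$. Hence
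$$\mathbb E[H]=\theta\,\mathbb E[U]-c,$$
where $c=\mathbb E[\min_{u\in\mathcal U}\hat\theta u]$ is finite and does not depend on $a$'s strategy.

In (2), the pivot term contributes $(1-1/T)\mathbb E[H]$ to the expected cost. This cancels the term $-(1-1/T)\theta\,\mathbb E[U]$ in the expected regret. Up to a constant independent of $a$'s strategy, its expected cost is
$$\sum_{j=2}^J\Big(\theta\,s_j\,\mathbb P(\text{epoch }j\text{ is run})+\mathbb E[P^j]\Big).$$
By Lemma 6, $|\theta|\,\mathbb P(\text{epoch }j\text{ is run})\le3w_j+2/T\le4w_j$. By Lemma 7, honesty minimizes every summand. So the mechanism is deterring.

### C.3 Fines under sabotage

Now let $a$ be honest, and allow up to $f$ saboteurs. In an audit, the honest reports are unaffected by the saboteurs' behaviour.

**Lemma 8.** *Conditionally on $a$ being a member, $\mathbb E[G\,\omega_j(D_j)]\lesssim\Lambda$.*

*Proof.* Drop the index $j$ from $r_j$, $v_j$ and $D_j$. Condition on the roles. Let $f'$ of the other members be saboteurs, and put $\pi=f'/(k-1)\le1/2$.

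Let $D'$ be defined like $D$, but from the honest other members only. Then $D'\sim\mathcal N(0,v')$, where $v'=v/(1-\pi)$. If $G=1$, the saboteurs move the mean of epoch $i$ by at most $\pi h/\sqrt{m_i}$. Therefore
$$|D-D'|\le\pi h\Big(\frac1{\sqrt{m_j}}+\frac{\sum_{i<j}\sqrt{m_i}}{m_j-1}\Big)\le b:=\frac{4\pi h}{\sqrt{m_j}}.$$

If $|y|\le r$ and $|x-y|\le b$, then $y^2-x^2\le2rb$. Using $1/v\le(k-1)m_j$, we get
$$\frac{\varphi_{v'}(x)}{\varphi_v(y)}\le\exp\frac{y^2-(1-\pi)x^2}{2v}\le\exp\frac{2rb+\pi r^2}{2v}\le e^{\gamma f'}.$$
Integrating over the values $|x|\le r+b$ of $D'$ bounds the conditional expectation by $(1+b/r)e^{\gamma f'}$.

Since $f^2\le M$ and $k\le M$, we have $(k-1)\gamma^2\ge1/2$. Hence $b/r=20h^2\pi/\gamma\le40h^2\gamma f'$, and the bound is at most $40h^2e^{2\gamma f'}$. Finally, Lemma 1 gives
$$\mathbb E\,e^{2\gamma f'}\le\exp\big((e^{2\gamma}-1)fk/M\big)\le e^7.\qquad\square$$

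We have $W_j\lesssim\Lambda\sqrt{m_j/k}/\gamma$, and $a$ is a member with probability $k/M$. So the sign tests contribute at most a constant times
$$\Lambda^2\,\frac kM\sqrt{\frac mk}\,\Big(1+\frac{fk}M\Big)\le\Lambda^2\Big(\rho+\frac{fk^{3/2}m^{1/2}}{M^2}\Big)$$
to the expected fine. Here we used $km\le MT$.

It remains to bound the pivot term. At least $k/4$ witnesses are honest. Let $\epsilon$ be the error of their mean in epoch $J$, so that $\mathbb E|\epsilon|\le2/\sqrt{km}$. Let $\pi'$ be the fraction of witnesses who are saboteurs, so that $\mathbb E[\pi']\le f/M\le1/\sqrt k$.

By the definition of $G'$, we have $|\hat\theta|\le2(|\theta|+|\epsilon|+\pi'h/\sqrt m)$. Therefore
$$H\le2|\theta|(\max\mathcal U-\min\mathcal U)+2T\Big(|\epsilon|+\frac{\pi'h}{\sqrt m}\Big).$$

The quantity $|\theta|(\max\mathcal U-\min\mathcal U)$ is a difference between the regrets of two non-audit prescriptions. By Lemma 6, it is at most $5w_JT$ on $\mathcal G$, and it never exceeds $T$. Hence $\mathbb E[H]\lesssim\sqrt\Lambda\rho$.

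Adding the regret, the sign tests and the pivot term proves Theorem 2. □

## D Limitations

**Limitations of Results.** Theorem 2 covers only the two-armed instance, and its mechanism needs the bound $f$. It controls expected fines, and realized fines can be exponentially large. It does not exclude other equilibria.

Nor does it cover deviations outside Assumption 1, such as skipping in response to reward values, making extra pulls, or disobeying the closing prescription. Allowing these would not weaken Theorem 1.

**Limitations of Setting.** Theorem 1 does not cover a principal who withholds or falsifies the pooled statistics. It does not cover transfers that are unbounded below, as arise when unbounded fines are redistributed. It requires equilibrium for every $\theta$, which is stronger than Bayesian equilibrium under one prior.

Assumption 1 also differs from Assumption 2 of Krishnamurthy et al. Their free-rider reports least squares on the data it actually holds, plus a data-independent bias. In effect, it re-imputes the skipped rewards at every communication event. The free-rider of Lemma 4 imputes them once and keeps to that claim. Theorem 1 applies to mechanisms that deter this consistent free-rider.
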